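# With a sliding window, independent errors cost an asymptotic factor of π²/4 in excess size

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomised Confidence Machines (conformal predictors) used on-line make independent errors. We determine what this property costs when each prediction may depend only on the last $k$ examples. Efficiency is measured by the excess of the expected size of the predictive regions over that of an oracle. It is evaluated under a fixed i.i.d. distribution satisfying a smoothness condition, for a label space of finite measure.

If only the error probability at each trial is controlled, the smallest excess is $(c+o(1))/k$ as $k\to\infty$, with an explicit constant $c$. We show that if the errors must also be independent, or merely dominated by independent errors, the smallest excess is $(\pi^2c/4+o(1))/k$. The lower bound covers all randomised predictors. It is attained by a predictor whose p-values are exactly independent and uniform under every exchangeable distribution. This predictor reuses random numbers across trials and is not claimed to be computationally efficient.

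## 1 Introduction

Vovk [15] proved that a randomised Transductive or Inductive Confidence Machine (rTCM or rICM), run at confidence level $1-\delta$ on exchangeable data, errs with probability $\delta$ at each trial, independently across trials. The independence comes at no cost: it holds for the natural procedure in which every processed example joins the calibration set and stays there.

Old examples often have to be discarded, because they may be out of date or may not be kept. Suppose that each prediction may use only the last $k$ examples. There are two standard options.

- Calibrate on a sliding window of $k$ examples. The error probability remains $\delta$, but independence is lost.
- Empty the calibration set every $k+1$ trials, as an ICM does at its training trials. Independence is kept ([15], Theorem 3), but the predictions are poor after each restart, as observed in §5 of [15].

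This paper shows that the independence theorem of [15] cannot be extended to a window without loss, and finds the asymptotic loss exactly. Under the regularity condition of §2, the excess sizes are asymptotically as follows.

| Predictor using the last $k$ examples | Errors | Excess size |
|---|---|---|
| Sliding calibration set | dependent | $c/k$ |
| Restarted rICM | independent | $c\ln k/k$ |
| Best predictor with independent errors | independent | $(\pi^2/4)\,c/k$ |

The last line is our result. Insisting on independence is asymptotically equivalent to shrinking the window to $4/\pi^2\approx41\%$ of its length.

The lower bound (§4) needs only the weak, one-sided form of independence in Theorem 1 of [15]. The matching construction (§5) has the strongest form, that of Corollary 3 of [15]. To our knowledge, it was not known that independence forces any loss, nor that the factor $\ln k$ can be removed. The constant comes from an extremal problem for polynomials solved by Lachance, Saff and Varga [7].

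## 2 Region predictors with a window

Examples $z_n=(x_n,y_n)$ belong to a product $\mathbf Z=\mathbf X\times\mathbf Y$ of measurable spaces. The label space $\mathbf Y$ carries a finite measure $|\cdot|$, such as the counting measure on a finite set or length on a bounded interval. Let $U$ be the uniform distribution on $[0,1]$, and let $\tau\sim U^\infty$ be a sequence of random numbers independent of the data.

At trial $n$ a *randomised region predictor* $\Gamma$ outputs sets $\Gamma_n(1-\delta)\subseteq\mathbf Y$, increasing in the confidence level $1-\delta\in(0,1)$. They depend measurably on $z_1,\dots,z_{n-1}$, $x_n$ and $\tau$. We usually omit the confidence level and write
$$\mathrm{err}_n:=\mathbb I\{y_n\notin\Gamma_n\},\qquad q_n:=\mathbb P(\mathrm{err}_n=1\mid z_1,\dots,z_{n-1},\tau).$$

The predictor has *window $k$* if $\Gamma_n$ does not depend on the examples $z_i$ with $i<n-k$. It may depend on $n$ and on the whole of $\tau$. Thus data, including statistics computed from them, must be forgotten, but random numbers may be kept. This is more liberal than the rTCM of [15], which uses one fresh random number per trial.

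### Validity

Let $B_\delta$ be the Bernoulli distribution with parameter $\delta$. A subset of $\{0,1\}^\infty$ is *monotonic* if it is closed under replacing 0s by 1s. We say that $\Gamma$ is

- *marginally valid* at $1-\delta$ if $\mathbb P(\mathrm{err}_n=1)\le\delta$ for all $n$, under every i.i.d. distribution;
- *conservatively valid* at $1-\delta$ if $\mathbb P((\mathrm{err}_1,\mathrm{err}_2,\dots)\in E)\le B_\delta^\infty(E)$ for all measurable monotonic $E$, under every i.i.d. distribution;
- *exactly valid* if $\mathrm{err}_n=\mathbb I\{p_n\le\delta\}$ for all $n$ and $\delta$, where the *p-values* $p_1,p_2,\dots$ are independent and uniform under every exchangeable distribution.

Each property implies those above it. By [15], TCMs and ICMs are conservatively valid and their randomised versions are exactly valid.

### Efficiency

As in open problem 4 of [15], we require validity under all distributions and measure efficiency under one, $Q^\infty$. Suppose that under $Q$ the label has a conditional density $f(x,y)$ with respect to $|\cdot|$. We call the pair $(Q,\delta)$ *regular* if

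- the random variable $f(z)$, $z\sim Q$, has a continuous distribution, and
- its quantile function $v$ has a finite positive derivative at $\delta$.

Among regions with error probability $q\in(0,1)$, the *oracle* region $\{y\mid f(x,y)>v(q)\}$ has the smallest expected size (cf. [13]), namely
$$\ell(q):=\int_q^1\frac{ds}{v(s)}.$$
Write $\operatorname{Av}a_n:=\limsup_{N\to\infty}N^{-1}\sum_{n\le N}a_n$. The *excess size* of $\Gamma$, with expectations taken under $Q^\infty\times U^\infty$, is
$$\operatorname{Exc}(\Gamma):=\operatorname{Av}\bigl(\mathbb E|\Gamma_n|-\ell(\delta)\bigr).$$
Our results involve the constants
$$\sigma^2:=\delta(1-\delta),\qquad c_0:=\frac{v'(\delta)}{2v(\delta)^2},\qquad c:=c_0\sigma^2 .$$
For example, let $x$ be uniform on $[0,1]$ and let $y\in\{0,1\}$ equal 1 with probability $x$. Then $v(q)=\sqrt q$, the pair $(Q,\delta)$ is regular for every $\delta$, and $c=(1-\delta)/(4\sqrt\delta)$.

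## 3 Sliding and restarted Confidence Machines

A *rank rule with window $k$* receives distinct *scores* $u_1,u_2,\dots$ from a linearly ordered set. At trial $n$ it outputs a number $p_n\in[0,1]$ that is non-decreasing in $u_n$. This number depends only on $n$, the random numbers, and the relative order of the scores $u_i$ with $n-k\le i\le n$.

Together with a measurable function $f:\mathbf Z\to\mathbb R$, a rank rule defines a region predictor with window $k$. The score of $z_n$ is $f(z_n)$, with ties broken by independent random numbers attached to the trials. The region $\Gamma_n$ consists of the labels $y$ for which $y_n=y$ would give $p_n>\delta$.

Under any exchangeable distribution, the relative order of the first $N$ scores is uniformly distributed for each $N$. The distribution of the p-values can therefore be found by assuming that the scores are independent and uniform on $[0,1]$.

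The rICM with a calibration set of $i$ scores outputs
$$p_n=\frac{\#\{\text{calibration scores below }u_n\}+\theta_n}{i+1},\tag{1}$$
where $\theta_n\sim U$ is a fresh random number. The *sliding* machine calibrates on the last $k$ scores (on all earlier scores while $n\le k$). It is marginally valid. The *restarted* machine accumulates calibration scores and discards them every $k+1$ trials. It is exactly valid.

**Proposition 1** *Let $(Q,\delta)$ be regular and let both machines use its conditional density as the score. As $k\to\infty$, the sliding machine has excess size $(c+o(1))/k$, and the restarted machine has excess size $(c+o(1))\ln k/k$.*

This is a routine computation with order statistics. All proofs are in the Appendix.

## 4 Lower bound

**Theorem 1** *Let $(Q,\delta)$ be regular, and for each $k$ let $\Gamma^{(k)}$ be a randomised region predictor with window $k$.*

1. *If every $\Gamma^{(k)}$ is marginally valid at $1-\delta$, then $\liminf_{k\to\infty}k\operatorname{Exc}(\Gamma^{(k)})\ge c$.*
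2. *If every $\Gamma^{(k)}$ is conservatively valid at $1-\delta$, then*
$$\liminf_{k\to\infty}k\operatorname{Exc}(\Gamma^{(k)})\ge\frac{\pi^2}{4}\,c .$$

The predictors need not come from rank rules, and they may be designed with full knowledge of $Q$ and $\delta$. Part 1 is a bound of Cramér–Rao type and is included for comparison.

Part 2 and the construction in §5 rest on the same fact about polynomials. For a positive integer $M$, put
$$\lambda_M:=\Bigl(\cos\frac{\pi}{2(M+1)}\Bigr)^{-(M+1)}=1+\frac{\pi^2}{8M}+O(M^{-2}).\tag{2}$$

**Lemma 1 (Lachance, Saff and Varga [7])** *If $S$ is a real polynomial of degree at most $M$ with $S(1)=0$, then $\max_{|\xi|=1}|S(\xi)|\ge\lambda_M|S(0)|$. Equality holds for some such $S$ with $S(0)=1$ and with no zeros in $|\xi|<1$.*

## 5 Landmark Confidence Machine

**Theorem 2** *For every measurable $f:\mathbf Z\to\mathbb R$ there are exactly valid predictors $\Gamma^{(k)}$, $k=1,2,\dots$, defined by $f$ and rank rules with window $k$, with the following properties as $k\to\infty$.*

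1. *If $f(z)$ has a continuous distribution under $Q$, then under $Q^\infty$*
$$k\operatorname{Av}\mathbb E(q_n-\delta)^2\le\frac{\pi^2}{4}\,\delta(1-\delta)+o(1),\qquad k\operatorname{Av}\mathbb E(q_n-\delta)^4=o(1),$$
*uniformly in $\delta$ and in such $Q$.*
2. *If $(Q,\delta)$ is regular with conditional density $f$, then $k\operatorname{Exc}(\Gamma^{(k)})\to\pi^2c/4$.*

We call the predictor the *Landmark Confidence Machine*. Its main mode uses recent blocks of scores, together with added noise, to produce nearly independent p-values. A rarely used correction mode makes the independence exact.

Fix $M$; at the end of the proof it will grow slowly with $k$. Set
$$\lambda:=\lambda_M,\quad m:=\Bigl\lfloor\frac{k}{M+1}\Bigr\rfloor,\quad J:=T:=\lceil\ln^2m\rceil,\quad r:=\frac{m}{\lambda^2-1},\quad\epsilon:=m^{-1/8}.$$
The trials are divided into *blocks* of length $m$. The blocks are grouped into *epochs* of $M+T$ blocks, numbered $b=1-M,\dots,T$ within each epoch. Each epoch uses only its own scores and its own random numbers. In each *start-up* block $b\le0$ we run an rICM restarted at the beginning of the block.

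### The block rule

Suppose we are given $J-1$ earlier scores $t_1\le\dots\le t_{J-1}$, called *landmarks*. They cut the range of the scores into $J$ *cells*. Let $W$ be the vector counting the block's $m$ scores in each cell, and let $\mathcal W$ be the set of all vectors of $J$ non-negative integers with sum $m$.

The *pattern* after $i$ trials of the block consists of the relative order of its first $i$ scores and the cells in which they lie. The final pattern is determined by $W$ and the relative order of the $m$ scores.

Let $\rho_0$ and $\rho_1$ be the Dirichlet-multinomial distributions on $\mathcal W$ with all parameters equal to $r/J$ and to 1, respectively; $\rho_1$ is uniform. Put $\rho:=(1-m^{-2})\rho_0+m^{-2}\rho_1$, so that
$$\ln(1/\rho(w))=O(\ln^3m)\quad\text{uniformly in }w\in\mathcal W.\tag{3}$$

The rule computes p-values in the *model* in which $W\sim\rho$ and the relative order is uniform and independent of $W$. In this model the sequence of cells is a mixture of two Pólya urns, and the orders within the cells are uniform. Suppose that $N_j$ of the first $i$ scores lie in cell $j$. Given the pattern, the next score falls into cell $j$ with probability
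$$(1-\omega)\frac{r/J+N_j}{r+i}+\omega\,\frac{1+N_j}{J+i},\tag{4}$$
where $\omega$ is the posterior probability of $\rho_1$. This probability is shared equally among the $N_j+1$ gaps of the cell.

The *block rule* finds the gap containing $u_n$. It outputs the total probability of the gaps below it, plus $\theta_n$ times the probability of the gap itself.

In the model, each output is uniform given the current pattern and the earlier $\theta$s. Let $K_w$ be the distribution of the $m$ outputs when $W=w$ and the relative order is uniform. Then
$$\sum_{w\in\mathcal W}\rho(w)K_w=U^m .\tag{5}$$

### The main mode

Let $S(\xi)=\sum_{i=0}^Ms_i\xi^i$ be the extremal polynomial of Lemma 1, so $s_0=1$. By the Fejér–Riesz theorem there is a real polynomial $R(\xi)=\sum_{i=0}^MR_i\xi^i$ with
$$|S(\xi)|^2+|R(\xi)|^2=\lambda^2\qquad(|\xi|=1).\tag{6}$$
Let $\Sigma$ be the covariance matrix of a Brownian bridge at the points $j/J$, $j=1,\dots,J-1$. From the random numbers, generate independent vectors $\gamma_b\sim N(0,\Sigma)$, and set $\zeta_b:=\sum_{i=0}^MR_i\gamma_{b-i}$ for $b=1,\dots,T$.

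Let $F_b$ be the empirical distribution function of the scores in block $b$. For $b\ge1$ and $j=1,\dots,J-1$, choose the score $t$ from blocks $b-M,\dots,b-1$ that minimises
$$\Bigl|-\sum_{i=1}^Ms_iF_{b-i}(t)-\frac jJ-\frac{\zeta_{b,j}}{\sqrt m}\Bigr|,\tag{7}$$
taking the smallest one if there are several. Sort the chosen scores to obtain $t_{b,1}\le\dots\le t_{b,J-1}$. The weights $-s_1,\dots,-s_M$ sum to 1, so $t_{b,j}$ is a deliberately perturbed estimate of the $j/J$-quantile.

In the *main mode*, each block $b\ge1$ runs the block rule with these landmarks. Let $W_b$ be its count vector, and let $\mu$ be the distribution of $(W_1,\dots,W_T)$ for independent uniform scores. The central step of the proof is the following bound, which holds even in the extreme tails.

**Lemma 2** *For fixed $M$ and all sufficiently large $m$,*
$$\mu(w_1,\dots,w_T)\le(1+\epsilon)\,\rho(w_1)\cdots\rho(w_T)\qquad\text{for all }w_1,\dots,w_T\in\mathcal W.$$

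### The correction mode

By Lemma 2, there is a probability distribution $\nu$ on $\mathcal W^T$ such that
$$\rho^T=\frac1{1+\epsilon}\,\mu+\frac{\epsilon}{1+\epsilon}\,\nu.\tag{8}$$
In the *correction mode* we draw $(w_1,\dots,w_T)\sim\nu$ from the random numbers. Block $b\ge1$ then imitates $K_{w_b}$ without using landmarks.

To do so, it runs an rICM restarted at the beginning of the block, whose p-values $p'_n$ are independent and uniform. It outputs
$$p_n:=\inf\{t\in[0,1]\mid\Phi_n(t)\ge p'_n\},\tag{9}$$
where $\Phi_n$ is the conditional distribution function, under $K_{w_b}$, of the current output given the block's earlier outputs. The block's outputs then have distribution $K_{w_b}$. At level $1-\delta$ this is an rICM with the variable confidence level $1-\Phi_n(\delta)$, in the sense of §6 of [15].

At the start of each epoch, the Landmark Confidence Machine chooses the correction mode with probability $\epsilon/(1+\epsilon)$ and the main mode otherwise. Every output is non-decreasing in the current score and uses only comparisons within the current block and the $M$ preceding blocks. The machine is therefore a rank rule with window $k$.

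## 6 Relations to other approaches

### Independence of conformal p-values

The closest earlier result is Theorem 3 of [15], which yields the restarted machine. The independence theorem was later extended to Mondrian predictors and on-line compression models [16]; Chapter 8 of [1] gives a recent account of the on-line theory. The standard proof uses the fact that later predictions depend on the earlier data only through a summary that is independent of the earlier p-values.

This mechanism is not available here, since the outputs of a block are correlated with the later landmarks. Independence holds only after the noise and the choice of mode are averaged out. For the dependence caused by reusing a fixed calibration set, see [3].

### Windows and data retention

Halkiewicz [5] bounds the coverage error of sliding calibration for locally stationary data. That work concerns the choice of the window length, which we take as given.

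Immorlica, Lucier, Mobius and Siderius [6] study algorithms that must delete each data point after a fixed time. Their algorithms can encode old information in the choice of the points they retain. Our definition of a window excludes this.

### Lower bounds for conditional coverage

Lower bounds of order $n^{-1/2}$ for the conditional coverage error after $n$ examples are given in [2]. Gui, Barber and Ma [4] and Liang, Ren and Chen [8] find the rates at which conditional coverage must deteriorate when the error count is forced to fluctuate less than a random walk.

Like [4], we compare the predictor's error count with the oracle's, but our constraint acts in the opposite direction. Calibration on a window cancels the slow fluctuations that the oracle's count inherits from the data. Independence requires fluctuations of that size to be restored. The resulting cost appears in the leading constant, so bounds on rates do not detect it.

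### Borrowed tools

Lemma 1 answers a question of Halász and is due to [7]; we include a proof for convenience. The outputs of the block rule and formula (9) are instances of Rosenblatt's transformation [12] and its inverse. Decomposition (8) is the splitting device familiar from Markov chains [11]. The cost of the correction mode is bounded by combining Pinsker's inequality with the chain rule, as in Marton [9].

## 7 Conclusion

For regular $(Q,\delta)$ and $k\to\infty$, we have shown the following.

- A predictor with window $k$ that satisfies Theorem 1 of [15] has excess size at least $\pi^2/4-o(1)$ times that of the sliding machine.
- This factor suffices for exactly independent p-values, if random numbers may be reused. Exact validity at all levels then costs no more, to leading order, than conservative validity at one level.
- The factor $\ln k$ caused by restarts is avoidable.

We leave three questions open.

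1. Can $\pi^2/4$, or any constant, be attained if each trial may use only its own fresh random number?
2. Is there a simple predictor attaining the bound? Ours requires computing $\mu$, and our estimates are useful only for very large $k$.
3. What is the cost of independence when the score function must also be learned from the window?

## Appendix: Proofs

Besides textbook inequalities, we use the following two results.

A. (Strassen [14].) If a random binary sequence falls into every measurable monotonic set $E$ with probability at most $B_\delta^\infty(E)$, then, on an extension of the probability space, it is bounded above coordinatewise by a sequence with distribution $B_\delta^\infty$.

B. (Dvoretzky–Kiefer–Wolfowitz [10].) The empirical distribution function $F$ of $N$ independent uniform variables satisfies $\mathbb P(\sqrt N\sup_t|F(t)-t|>a)\le2e^{-2a^2}$.

For regular $(Q,\delta)$ and $t\in[-\delta,1-\delta]$, define
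$$\psi(t):=\ell(\delta+t)-\ell(\delta)+\frac t{v(\delta)}=\int_\delta^{\delta+t}\Bigl(\frac1{v(\delta)}-\frac1{v(s)}\Bigr)ds .$$
This function is convex and non-negative. It is bounded because $\ell(0)=\mathbb E(1/f(z))\le|\mathbf Y|$. Regularity gives $\psi(t)=(c_0+o(1))t^2$ as $t\to0$. By convexity, $\psi(t)/t^2$ is bounded below by a positive constant.

### Proof of Proposition 1

Consider any rank rule, and suppose that $f(z)$ has a continuous distribution under $Q$. We may replace each score $f(z_n)$ by $u_n:=Q\{f\le f(z_n)\}$. Almost surely this preserves the order, and the $u_n$ are independent and uniform. By monotonicity, $q_n$ is 0, 1 or an earlier score, and almost surely an error occurs exactly when $u_n<q_n$.

Now let $(Q,\delta)$ be regular with conditional density $f$. Given the past and $\tau$, the expected size of $\Gamma_n$ is $\ell(q_n)$ if $q_n>0$, and $|\mathbf Y|$ if $q_n=0$. If $\mathbb Eq_n=\delta$, it follows that
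$$\mathbb E|\Gamma_n|-\ell(\delta)=\mathbb E\psi(q_n-\delta)+(|\mathbf Y|-\ell(0))\,\mathbb P(q_n=0).$$
So for every $\eta>0$ there is a constant $C_\eta$, independent of the rule and of $n$, such that
$$\bigl|\mathbb E|\Gamma_n|-\ell(\delta)-c_0\mathbb E(q_n-\delta)^2\bigr|\le\eta\,\mathbb E(q_n-\delta)^2+C_\eta\,\mathbb E(q_n-\delta)^4 .\tag{10}$$

For rule (1), $q_n$ is the $l$th order statistic of $i$ uniform variables, where the 0th is 0 and the $(i+1)$th is 1. The index $l$ is an independent random rounding of $\delta(i+1)$, with mean $\delta(i+1)$ and variance at most $1/4$. The moments of the beta distribution give, for all $\delta\in[0,1]$,
$$\mathbb E(q_n-\delta)^2=\frac{\delta(1-\delta)}{i+2}+\frac{\operatorname{Var}l}{(i+1)(i+2)}\le\frac1{4(i+1)},\qquad\mathbb E(q_n-\delta)^4=O\bigl((i+1)^{-2}\bigr).\tag{11}$$
Apply (10) with $i=k$ for the sliding machine, and average it over $i=0,\dots,k$ for the restarted machine. Then let $k\to\infty$ and $\eta\to0$. ∎

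### Proof of Lemma 1

Put $n:=M+1$ and $\kappa:=\cos(\pi/2n)$, so that $\kappa^n=1/\lambda_M$. Let $C_n$ be the Chebyshev polynomial, $C_n(\cos\phi)=\cos n\phi$.

Suppose that $S(\xi)=\sum_{j=0}^Ms_j\xi^j$ satisfies $S(1)=0$ and $|S|\le1$ on the unit circle, but $|s_0|>\kappa^n$. The formula
$$P(\cos\phi):=\operatorname{Re}\bigl(e^{-\mathrm in\phi}S(e^{2\mathrm i\phi})\bigr)=\sum_{j=0}^{n-1}s_j\cos(n-2j)\phi$$
defines a polynomial of degree $n$ with leading coefficient $2^{n-1}s_0$. It satisfies $|P|\le1$ on $[-1,1]$ and $P(\pm1)=0$.

The polynomial $C_n(\kappa t)-(\kappa^n/s_0)P(t)$ therefore has degree less than $n$ and vanishes at $\pm1$. It strictly alternates in sign at the $n-1$ points $\kappa^{-1}\cos(j\pi/n)\in(-1,1)$, $j=1,\dots,n-1$. Hence it is non-zero and has at least $n$ zeros, a contradiction.

For equality, write $g(\phi):=C_n(\kappa\cos\phi)=\sum_{j=0}^na_je^{\mathrm i(2j-n)\phi}$. The $a_j$ are real and $a_0=\kappa^n/2$. The polynomial $S_0(\xi):=\sum_j2(1-j/n)a_j\xi^j$ has degree at most $M$ and satisfies
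$$S_0(0)=\kappa^n,\qquad e^{-\mathrm in\phi}S_0(e^{2\mathrm i\phi})=g(\phi)+\mathrm ig'(\phi)/n .$$
In particular, $S_0(1)=0$. We have $g=\cos n\chi$, where $\chi:=\arccos(\kappa\cos\phi)$ satisfies $|\chi'|\le1$. So $|S_0|\le1$ on the unit circle, and $S:=S_0/\kappa^n$ attains equality.

Finally, suppose that $S$ has a zero $a$ with $|a|<1$. Multiply $S$ by $(1-\bar a\xi)/(\xi-a)$, and also by the same factor for $\bar a$ if $a$ is not real. This preserves the modulus on the circle and the zero at 1, but increases $|S(0)|$, contradicting the inequality. ∎

### Proof of Theorem 1

The idea is to count errors over blocks of about $k/M$ trials. The covariances between the predictor's counts and the oracle's counts form the coefficients of a polynomial. The window makes its degree at most $M$, marginal validity makes it vanish at 1, and independence bounds it by 1 on the unit circle. Lemma 1 then limits the correlation between the two counts in the same block.

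Assume marginal validity. Pass to a subsequence along which $k\operatorname{Exc}(\Gamma^{(k)})$ tends to its lower limit $\beta$, which we may assume finite. Fix $M$ and, in this proof, put $m:=\lceil k/M\rceil$. Block $b$ consists of the trials $(b-1)m+1,\dots,bm$. For $b\le0$ we fill the blocks with further independent examples, which the predictor ignores.

Let $e_n:=\mathbb E|\Gamma_n|-\ell(\delta)$. Choose $N\ge k$ such that the average of $e_n$ over the first $N$ blocks is at most $\operatorname{Exc}(\Gamma^{(k)})+k^{-2}$. We write $\bar{\mathbb E}$ for the expectation in which $b$ is also averaged over $\{1,\dots,N\}$, and norms refer to $\bar{\mathbb E}$. Limits are taken as $k\to\infty$, and constants may depend on $M$.

*Step 1: an efficient predictor is close to the oracle.* Let $\mathrm{err}^*_n:=\mathbb I\{f(z_n)\le v(\delta)\}$ and $\eta_n:=\delta-\mathbb Eq_n\ge0$.

Given the past and $\tau$, the expected size of $\Gamma_n$ is at least the conditional expectation of $(1-\mathrm{err}_n)/f(z_n)$. Since $1/v$ is non-increasing, the latter is at least $\ell(q_n)$. Also $\ell(\delta)=\mathbb E[(1-\mathrm{err}_n^*)/f(z_n)]$. These facts give
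$$e_n\ge\frac{\eta_n}{v(\delta)}+\mathbb E\psi(q_n-\delta),\qquad e_n\ge\mathbb E\Bigl[|\mathrm{err}_n-\mathrm{err}^*_n|\,\Bigl|\frac1{f(z_n)}-\frac1{v(\delta)}\Bigr|\Bigr].\tag{12}$$
On average over $n\le Nm$, both $\eta_n$ and $\mathbb E(q_n-\delta)^2$ are therefore $O(1/k)$. Since $f(z_n)$ has no atom at $v(\delta)$, the average of $\mathbb P(\mathrm{err}_n\ne\mathrm{err}_n^*)$ tends to 0.

With sums over block $b$, define
$$E_b:=\frac{\sum(\mathrm{err}_n-\delta)}{\sigma\sqrt m},\qquad\Xi_b:=\frac{\sum(\mathrm{err}^*_n-\delta)}{\sigma\sqrt m},\qquad H_b:=\frac{\sum(q_n-\delta)}{\sigma\sqrt m}.$$
The $\Xi_b$ are independent, with mean 0, variance 1 and bounded fourth moment. The variables $\mathrm{err}_n-\mathrm{err}_n^*-(q_n-\delta)$ are martingale differences with variance at most $\mathbb P(\mathrm{err}_n\ne\mathrm{err}^*_n)$. Hence
$$\|E_b-\Xi_b-H_b\|_2\to0,\qquad\|H_b\|_2=O(1),\qquad\|E_b\|_2=O(1),\qquad\bar{\mathbb E}E_b\to0.\tag{13}$$

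For a constant $A>0$, let $H_b^A$ be $H_b$ clipped to $[-A,A]$. By (12) and Jensen's inequality within each block, the average of $e_n$ is at least
$$\bar{\mathbb E}\psi(\sigma H_b/\sqrt m)\ge\bar{\mathbb E}\psi(\sigma H^A_b/\sqrt m)=(c+o(1))\,\bar{\mathbb E}(H_b^A)^2/m .$$
Consequently,
$$\beta\ge cM\limsup\bar{\mathbb E}(H_b^A)^2 .\tag{14}$$

*Step 2: the polynomial.* The variable $E_b$ depends only on $\tau$ and blocks $b-M,\dots,b$. Thus $\mathbb E(E_b\Xi_{b-i})=0$ unless $0\le i\le M$. Along a further subsequence, the limits $s_i:=\lim\bar{\mathbb E}(E_b\Xi_{b-i})$ exist for all integers $i$. Put $S(\xi):=\sum_{i=0}^Ms_i\xi^i$. We claim that $S(1)=0$.

Fix $h$ with $(M+1)h^2\le1$. For large $m$, the function
$$1+\frac h{\sigma\sqrt m}\bigl(\mathbb I\{f\le v(\delta)\}-\delta\bigr)$$
is the density, with respect to $Q$, of a distribution $Q_h$. Let $\Lambda_b$ be the product of its values over blocks $b-M,\dots,b$. Expanding the product into orthogonal terms gives
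$$\Bigl\|\Lambda_b-1-h\sum_{i=0}^M\Xi_{b-i}\Bigr\|_2^2=\Bigl(1+\frac{h^2}m\Bigr)^{(M+1)m}-1-(M+1)h^2\le(M+1)^2h^4 .$$
Marginal validity under $Q_h^\infty$ gives $\bar{\mathbb E}(E_b\Lambda_b)\le0$. By (13), in the limit $hS(1)\le Ch^2$, with $C$ independent of $h$. This holds for small $h$ of both signs, so $S(1)=0$.

*Step 3: part 1.* Let $Z_b:=\sum_{i=0}^M\Xi_{b-i}$. By (13), $\bar{\mathbb E}(H_bZ_b)\to S(1)-1=-1$. By Hölder's and Chebyshev's inequalities,
$$|\bar{\mathbb E}((H_b-H_b^A)Z_b)|\le\|H_b\|_2\,\|Z_b\|_4\,\|\mathbb I\{|H_b|>A\}\|_4=O(A^{-1/2}).$$
Since $\|Z_b\|_2^2=M+1$, the Cauchy–Schwarz inequality and (14) give $\beta\ge cM/(M+1)$ as $A\to\infty$. Letting $M\to\infty$ proves part 1.

*Step 4: part 2.* Assume conservative validity. By result A, we have $\mathrm{err}_n\le\mathrm{err}^+_n$ for a sequence $\mathrm{err}^+\sim B_\delta^\infty$. Define $E_b^+$ from $\mathrm{err}^+$ in the same way as $E_b$ from $\mathrm{err}$. The $E_b^+$ are independent, with mean 0, variance 1 and bounded fourth moment.

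The difference $E_b^+-E_b$ is non-negative. By (13), it tends to 0 in $L^1$ and is bounded in $L^2$, so it tends to 0 in $L^{4/3}$. Hence $\bar{\mathbb E}(E_b^+\Xi_{b-i})\to s_i$ for every $i$. Since $N\to\infty$ and these covariances are bounded, shifting $b$ by a fixed amount does not change the limits.

For $|\xi|=1$ and an integer $L>M$, the Cauchy–Schwarz inequality gives
$$\Bigl|\bar{\mathbb E}\Bigl(\sum_{j=1}^L\xi^jE^+_{b+j}\cdot\sum_{l=1}^L\xi^{-l}\Xi_{b+l}\Bigr)\Bigr|\le L .$$
In the limit, $|\sum_{i=0}^M(L-i)s_i\xi^i|\le L$. Letting $L\to\infty$ shows that $|S(\xi)|\le1$. By Lemma 1, $s_0\le1/\lambda_M$, and so
$$\bar{\mathbb E}(E_b^+-\Xi_b)^2\to2-2s_0\ge2(1-1/\lambda_M).$$

The fourth moment of $E_b^+-\Xi_b$ is bounded, so clipping it to $[-A,A]$ lowers its second moment by $O(A^{-2})$. Moreover, $H_b-(E_b^+-\Xi_b)\to0$ in $L^1$. Therefore
$$\limsup\bar{\mathbb E}(H_b^A)^2\ge2(1-1/\lambda_M)-O(A^{-2}).$$
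Letting $A\to\infty$ in (14) gives $\beta\ge2cM(1-1/\lambda_M)$. By (2), the right-hand side tends to $\pi^2c/4$ as $M\to\infty$. ∎

### Proof of Lemma 2

After normalisation, the count vectors are approximately the blocks' empirical processes filtered by $S$, plus independent noise filtered by $R$. Identity (6) makes the corresponding Gaussian vectors independent. We prove this approximation with a small relative error, outside an event so rare that the component $\rho_1$ absorbs it.

From now on the scores are independent and uniform, $M$ is fixed and $m\to\infty$. Constants depend only on $M$, and bounds on vectors are coordinatewise. The notation $\tilde O(a)$ means $O(a\ln^Cm)$ for such a constant $C$. Objects play no further role, so we reuse the letter $x$. Put $B:=m^{1/100}$.

Let $\varphi$ and $\varphi_\lambda$ be the densities of $N(0,\Sigma)$ and $N(0,\lambda^2\Sigma)$. With $x_0=x_J=0$,
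$$\varphi(x)=(2\pi)^{-(J-1)/2}J^{J/2}e^{-I(x)/2},\qquad I(x):=J\sum_{j=1}^J(x_j-x_{j-1})^2 .\tag{15}$$
We encode $w\in\mathcal W$ by the vector $x(w)\in\mathbb R^{J-1}$ with $x_j(w):=(w_1+\dots+w_j-mj/J)/\sqrt m$.

**Lemma 3** *Let $x=x(w)$ and $d\in\mathbb R^{J-1}$ be $O(B)$. For the landmarks $j/J+d_j/\sqrt m$, the probability that a block has count vector $w$ is*
$$m^{-(J-1)/2}\varphi(x-d)\exp\tilde O(B^3/\sqrt m).$$
*Furthermore, $\rho_0(w)=m^{-(J-1)/2}\varphi_\lambda(x)\exp\tilde O(B^3/\sqrt m)$.*

**Proof** Let $P_j$ be the length of cell $j$. Both $P_j$ and $w_j/m$ equal $J^{-1}(1+\tilde O(B/\sqrt m))$. By Stirling's formula, the multinomial probability is
$$\frac{\sqrt{2\pi m}}{\prod_j\sqrt{2\pi w_j}}\exp\Bigl(-\sum_jw_j\ln\frac{w_j}{mP_j}+\tilde O(1/m)\Bigr).$$
The prefactor is $(2\pi m)^{-(J-1)/2}J^{J/2}\exp\tilde O(B/\sqrt m)$. By Taylor's formula, the sum is $I(x-d)/2+\tilde O(B^3/\sqrt m)$. This proves the first claim.

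Let $L$ be the logarithm of Euler's gamma function. The logarithm of the ratio of $\rho_0(w)$ to the multinomial probability with $d=0$ is
$$m\ln J+L(r)-L(r+m)+\sum_j\bigl(L(r/J+w_j)-L(r/J)\bigr).$$
Expand $L(r/J+w_j)$ about $(r+m)/J$, using $L''(a)=1/a+O(a^{-2})$ and $L'''(a)=O(a^{-2})$. The linear terms cancel. The higher terms contribute
$$\frac{m\,I(x)}{2(r+m)}+\tilde O(B^3/\sqrt m).$$
By Stirling's formula, the remaining terms sum to $-\frac{J-1}2\ln\frac{r+m}r+\tilde O(1/m)$. Since $(r+m)/r=\lambda^2$, the total is $\ln(\varphi_\lambda(x)/\varphi(x))+\tilde O(B^3/\sqrt m)$. ∎

For $b\le0$ put $t_{b,j}:=j/J$; these values are used only in the analysis. For all blocks of the epoch, define
$$G_b(t):=\sqrt m\,(F_b(t)-t),\qquad g_{b,j}:=G_b(j/J),$$
$$D_{b,j}:=\sqrt m\,(t_{b,j}-j/J),\qquad X_{b,j}:=\sqrt m\,(F_b(t_{b,j})-j/J).$$
The $g_b$ are independent, with mean 0 and covariance $\Sigma$. We have $X_b=g_b$ for $b\le0$, and $X_b=x(W_b)$ for $b\ge1$.

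**Lemma 4** *For large $m$ there is an event $\mathcal G$ of probability at least $1-e^{-B}$ on which all $\zeta_b$, $g_b$, $D_b$ and $X_b$ are $O(B)$ and, for $b\ge1$,*
$$D_b=\zeta_b+\sum_{i=1}^Ms_ig_{b-i}+O(m^{-1/5}),\qquad X_b=D_b+g_b+O(m^{-1/5}).\tag{16}$$

**Proof** Let $\mathcal G$ be the event that, for all $b$ and $j$, we have $\sup|G_b|\le B$, $|\zeta_{b,j}|\le B$, and
$$|G_b(t)-g_{b,j}|\le m^{-1/5}\quad\text{whenever }|t-j/J|\le m^{-9/20}.\tag{17}$$
The first two conditions fail with probability $\exp(-\Omega(B^2))$, by result B and the Gaussian tail bound.

For a fixed $t$ in (17), the number of scores between $t$ and $j/J$ is binomial with variance at most $m^{11/20}$. By Bernstein's inequality, it deviates from its mean by more than $m^{3/10}/2$ with probability $\exp(-\Omega(m^{1/20}))$. A union bound over a grid of mesh at most $1/m$, together with the monotonicity of $F_b$, gives (17) with failure probability of the same form. So $\mathbb P(\mathcal G)\ge1-e^{-B}$.

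The step function $-\sum_{i\ge1}s_iF_{b-i}$ passes from 0 to 1 by jumps of size $O(1/m)$. On $\mathcal G$ the target $j/J+\zeta_{b,j}/\sqrt m$ lies in $(0,1)$, so the minimum of (7) is $O(1/m)$. The minimiser $t$ thus satisfies
$$\sqrt m\,(t-j/J)=\zeta_{b,j}+\sum_{i=1}^Ms_iG_{b-i}(t)+O(m^{-1/2})=O(B).$$
Hence the minimisers are already increasing in $j$, and (17) applies to them. This gives the first relation in (16). The second follows from $X_{b,j}=D_{b,j}+G_b(t_{b,j})$. ∎

We can now prove Lemma 2. For arrays $x=(x_b)_{b=1-M}^T$ and $\zeta=(\zeta_b)_{b=1}^T$, let $\hat g=\hat g(x,\zeta)$ solve the triangular linear system
$$x_b=\hat g_b\quad(b\le0),\qquad x_b=\zeta_b+\sum_{i=0}^Ms_i\hat g_{b-i}\quad(b\ge1).\tag{18}$$
The rational function $1/S$ has no poles in the open unit disc, so its Taylor coefficients grow at most polynomially. Since $T=O(\ln^2m)$, the linear map $(x,\zeta)\mapsto\hat g$ has norm $\tilde O(1)$ for the maximum norms. By (16), on $\mathcal G$ we then have $g=\hat g(X,\zeta)+\tilde O(m^{-1/5})$, and hence, for all $b$,
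$$X_b-D_b=\hat g_b(X,\zeta)+\tilde O(m^{-1/5}).\tag{19}$$

Fix $\zeta$ and a possible value $x$ of $X$, both within the bounds of Lemma 4. Let $\mathcal A_b$ be the event that
$$X_b=x_b,\qquad D_b=O(B),\qquad x_b-D_b=\hat g_b(x,\zeta)+\tilde O(m^{-1/5}),$$
with the constants of Lemma 4 and (19). Then $\{X=x\}\cap\mathcal G\subseteq\bigcap_b\mathcal A_b$.

Given $\zeta$ and the earlier blocks, $D_b$ is known, and the scores of block $b$ are still independent and uniform. By (15), the gradient of $\ln\varphi$ is $\tilde O(B)$ at points of size $\tilde O(B)$. Lemma 3 therefore bounds the conditional probability of $\mathcal A_b$ by
$$m^{-(J-1)/2}\varphi(\hat g_b(x,\zeta))\exp\tilde O(Bm^{-1/5}).$$
Multiplying over the $M+T$ blocks gives
$$\mathbb P(X=x,\ \mathcal G\mid\zeta)\le e^{\tilde O(m^{-0.19})}\prod_{b=1-M}^Tm^{-(J-1)/2}\varphi(\hat g_b(x,\zeta)).\tag{20}$$
For $x$ or $\zeta$ outside the bounds of Lemma 4, the left-hand side is zero.

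Next we sum over the start-up vectors $x_b$, $b\le0$. Each lies in a translate of the lattice $m^{-1/2}\mathbb Z^{J-1}$, whose cubes have volume $m^{-(J-1)/2}$. Within the bounds of Lemma 4, moving these vectors inside their cubes changes the product in (20) by a factor $\exp\tilde O(B/\sqrt m)$. The sum is thus bounded by an integral. Averaging over $\zeta$, we obtain
$$\mathbb P(X_1=x_1,\dots,X_T=x_T,\ \mathcal G)\le e^{\tilde O(m^{-0.19})}\,m^{-T(J-1)/2}\;\mathbb E\!\int\prod_{b=1-M}^T\varphi(\hat g_b(x,\zeta))\,dx_{1-M}\cdots dx_0 .$$

Since $s_0=1$, the map $x\mapsto\hat g(x,\zeta)$ has Jacobian 1. The last expectation is therefore the joint density, at $(x_1,\dots,x_T)$, of the Gaussian vectors
$$\sum_{i=0}^MR_i\gamma_{b-i}+\sum_{i=0}^Ms_i\gamma'_{b-i},\qquad b=1,\dots,T,$$
where $\gamma'$ is an independent copy of $\gamma$. Comparing Fourier coefficients in (6) shows that these vectors are uncorrelated and have covariance $\lambda^2\Sigma$. Their joint density is $\prod_{b=1}^T\varphi_\lambda(x_b)$.

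By the second part of Lemma 3, for all $w_1,\dots,w_T$ we conclude that
$$\mu(w_1,\dots,w_T)\le e^{\tilde O(m^{-0.19})}\prod_{b=1}^T\rho_0(w_b)+e^{-B}.$$
(If some $x(w_b)$ violates the bounds of Lemma 4, the second term alone suffices.)

We have $\rho_0\le\rho/(1-m^{-2})$. By (3), $\prod_b\rho(w_b)\ge\exp(-O(\ln^5m))$, so $e^{-B}\le m^{-1}\prod_b\rho(w_b)$ for large $m$. The right-hand side is therefore at most $(1+m^{-1/8})\prod_b\rho(w_b)$ for large $m$. ∎

### Proof of Theorem 2

*Validity.* It suffices to consider independent uniform scores. The epochs are then independent, so we consider one of them.

In the main mode, the landmarks and the $W_b$ depend only on the $\gamma_b$ and on the *sets* of scores in the blocks. The orders in which the blocks' scores arrive are uniform, independent of one another, and independent of these sets. Given $(W_1,\dots,W_T)=(w_1,\dots,w_T)$, the p-values of the epoch therefore have distribution
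$$U^{Mm}\times K_{w_1}\times\dots\times K_{w_T}.$$
In the correction mode they have the same distribution, given the drawn $(w_1,\dots,w_T)$. By (8) and (5), their unconditional distribution is
$$U^{Mm}\times\sum_{w_1,\dots,w_T}\rho(w_1)\cdots\rho(w_T)\,K_{w_1}\times\dots\times K_{w_T}=U^{(M+T)m}.$$
This is exact validity.

*Efficiency.* We first treat the main mode.

**Lemma 5** *In the main mode, with sums over the trials of a block $b\ge1$,*
$$\sum\mathbb E(q_n-\delta)^2\le(\lambda^2-1)\sigma^2+o(1),\qquad\sum\mathbb E(q_n-\delta)^4=o(1),$$
*uniformly in $b$ and $\delta$.*

**Proof** Write $t_j:=t_{b,j}$, with $t_0:=0$ and $t_J:=1$, and let $P_j:=t_j-t_{j-1}$. Consider a trial $n$ preceded by $i$ trials of the block. Let $N_{\le j}:=N_1+\dots+N_j$, and let $\hat t_j$ be the model probability (4) of the first $j$ cells. Put
$$\Delta_j:=t_j-\frac{rj/J+N_{\le j}}{r+i}=\frac{r(t_j-j/J)-(N_{\le j}-it_j)}{r+i}.$$
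Then $|t_j-\hat t_j-\Delta_j|\le\omega$.

We first bound the $\Delta_j$. Let $\sigma_j^2:=(j/J)(1-j/J)$. By (6), $\sum_{l\ge1}s_l^2+\sum_lR_l^2=\lambda^2-1=m/r$. Lemma 4 therefore gives
$$\mathbb E(t_j-j/J)^2\le\frac{\sigma_j^2+o(1)}r,\qquad\mathbb E(P_j-1/J)^2=o(1/m).$$
The second bound uses the fact that the increments of $g_b$ and $\zeta_b$ between neighbouring coordinates have variance $O(1/J)$. Given the landmarks, $N_{\le j}$ and $N_j$ are binomial with parameters $(i,t_j)$ and $(i,P_j)$. Hence
$$\mathbb E\Delta_j^2=\frac{r^2\,\mathbb E(t_j-j/J)^2+i\,\mathbb E[t_j(1-t_j)]}{(r+i)^2}\le\frac{\sigma_j^2+o(1)}r,\qquad\mathbb E(\Delta_j-\Delta_{j-1})^2=o(1/m).\tag{21}$$

Next we locate $q_n$. Let $j^*$ be the cell with $\hat t_{j^*-1}\le\delta<\hat t_{j^*}$, and write $\delta=(1-\alpha)\hat t_{j^*-1}+\alpha\hat t_{j^*}$. Rescale each cell $j$ to $[0,1]$, and let $0=V_{j,0}\le\dots\le V_{j,N_j+1}=1$ be its endpoints and its ordered scores. By the definition of the block rule, $q_n=t_{j^*-1}+P_{j^*}V_{j^*,l}$ for an index $l$ within 1 of $\alpha(N_{j^*}+1)$. Consequently,
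$$\bigl|q_n-\delta-(1-\alpha)\Delta_{j^*-1}-\alpha\Delta_{j^*}\bigr|\le\omega+P_{j^*}d_{j^*},\tag{22}$$
where
$$d_j:=\max_l\Bigl|V_{j,l}-\frac l{N_j+1}\Bigr|+\frac1{N_j+1}.$$
Given the landmarks and $N_j$, the scores in cell $j$ are independent and uniform in it. By result B, the conditional mean of $d_j^2$ is $O(1/(N_j+1))$. For a binomial $N_j$, the conditional mean of $P_j/(N_j+1)$ given the landmarks is at most $1/(i+1)$. Since $\mathbb EP_j=O(1/J)$,
$$\mathbb E(P_jd_j)^2=O\Bigl(\frac1{J(i+1)}\Bigr).\tag{23}$$

Let $\mathcal H$ be the event that $\omega\le m^{-2/3}$ and that all $|t_j-j/J|$ and $|\Delta_j|$ are at most $m^{-1/3}$. In the model, $\omega$ has mean $m^{-2}$. By Lemma 2, the actual distribution of the pattern is at most $1+\epsilon$ times its model distribution, so $\mathbb E\omega\le2m^{-2}$. Markov's inequality, Lemma 4 and Hoeffding's inequality now give $\mathbb P(\mathcal H^c)=O(m^{-4/3})$.

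Put $j_0:=\lceil J\delta\rceil$. On $\mathcal H$ we have $|\hat t_j-j/J|\le3m^{-1/3}$ for all $j$, and so $|j^*-j_0|\le1$. Write
$$q_n-\delta=Y_n+Y'_n,\qquad Y_n:=\Delta_{j_0}\mathbb I_{\mathcal H}.$$
Then $|Y_n|\le m^{-1/3}$. Since $|\sigma_{j_0}^2-\sigma^2|\le1/J$, (21) gives $\sum\mathbb EY_n^2\le(\lambda^2-1)\sigma^2+o(1)$. By (22),
$$|Y_n'|\le\mathbb I_{\mathcal H^c}+m^{-2/3}+\sum_{1\le j\le J,\ |j-j_0|\le1}\bigl(|\Delta_j-\Delta_{j-1}|+P_jd_j\bigr).$$
Summing over $i=0,\dots,m-1$ and using (21) and (23), we get
$$\sum\mathbb E(Y'_n)^2=O(m^{-1/3})+o(1)+O(J^{-1}\ln m)=o(1).$$
The first claim follows by Minkowski's inequality. The second follows from $(q_n-\delta)^4\le8m^{-4/3}+32(Y_n')^2$, which holds because $|Y_n'|\le2$. ∎

By (11), each start-up block contributes $O(\ln m)$ to $\sum\mathbb E(q_n-\delta)^2$.

Now consider a correction block imitating $K_w$, and put $\delta_n:=\Phi_n(\delta)$. By (9), an error occurs exactly when $p_n'\le\delta_n$. The level $\delta_n$ depends only on the relative order of the block's $i$ earlier scores and on earlier random numbers. It is thus independent of the order statistics of those scores and of $\theta_n$. Applying (11) conditionally gives $\mathbb E(q_n-\delta_n)^2\le1/(4(i+1))$.

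By (5), $K_w\le U^m/\rho(w)$. Pinsker's inequality and the chain rule for Kullback–Leibler divergence give
$$\sum\mathbb E(\delta_n-\delta)^2\le\tfrac12\mathrm{KL}(K_w\,\|\,U^m)\le\tfrac12\ln\frac1{\rho(w)}=O(\ln^3m).$$
Each correction block therefore contributes $O(\ln^3m)$.

The correction mode has probability less than $\epsilon$. The start-up and correction blocks together thus contribute
$$O(\ln m)+\epsilon T\,O(\ln^3m)=o(T)$$
per epoch to the sum of second moments. Since $|q_n-\delta|\le1$, they contribute no more to the sum of fourth moments. Combining this with Lemma 5 and dividing by the epoch length $(M+T)m$, we obtain, for fixed $M$ and uniformly in $\delta$,
$$k\operatorname{Av}\mathbb E(q_n-\delta)^2\le(M+1)(\lambda_M^2-1)\sigma^2+o(1),\qquad k\operatorname{Av}\mathbb E(q_n-\delta)^4=o(1).\tag{24}$$

By (2), $(M+1)(\lambda_M^2-1)\to\pi^2/4$. Choose $k_1<k_2<\cdots$ so that, for $k\ge k_M$, Lemma 2 holds with parameter $M$ and both $o(1)$ terms in (24) are at most $1/M$. Use parameter $M$ when $k_M\le k<k_{M+1}$, and the restarted machine when $k<k_1$.

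This proves part 1, since continuously distributed scores can be transformed into uniform ones as in the proof of Proposition 1. For regular $(Q,\delta)$ with conditional density $f$, part 1 and (10) give $\limsup k\operatorname{Exc}(\Gamma^{(k)})\le\pi^2c/4$. Theorem 1 gives the matching lower bound, which proves part 2. ∎
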